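# Nearly optimal proximity-based guarantees for integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs in which the follower minimizes a strictly convex quadratic function of $n$ integer variables, with Hessian $Q$ of condition number $\kappa$, and the leader's cost is $L$-Lipschitz in the follower's response. Sankaranarayanan and Vatsalya bounded the additive error of a natural heuristic using the flatness constant, which gives a bound of order $Ln\sqrt\kappa$. Classical lattice rounding gives $L\sqrt{n\kappa}$. We prove the bound $L\sqrt{n(1+9\kappa/16)}$, whose leading constant is $3/4$. We also show that, for large $\kappa$, it is $\Sigma_2^p$-hard to achieve any constant below $\sqrt3-1\approx0.732$, and that the order $L\sqrt{n\kappa}$ is optimal for every $\kappa>1$. In terms of the trace of $Q$, the threshold of approximability is exactly $L\sqrt{\operatorname{tr}Q/\lambda_{\min}(Q)}$. We extend the analysis to followers with totally unimodular constraints, for which the optimal leading constant is $1$.

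## 1 Introduction

In a bilevel program, a *leader* commits to a decision, and a *follower* then solves an optimization problem that depends on it. The leader's cost depends on both decisions. If the follower has integer variables, the problem is typically $\Sigma_2^p$-hard, so polynomially many calls to an integer programming solver are not expected to solve it. We ask how close to the optimum such calls can get.

Sankaranarayanan and Vatsalya (2024) considered this question for a follower who minimizes a convex quadratic function over $\mathbb Z^n$. Their *Relaxed Foresight Algorithm* lets the leader plan as though the follower's variables were continuous. Their main approximation theorem bounds its additive error by $\frac12L\phi_n\sqrt\kappa$, where $\phi_n\ge n$ is the flatness constant. The proof rests on *proximity*, the largest distance between the follower's continuous and integer minimizers. Inserting the classical rounding estimate for lattices (Babai, 1986) into their argument lowers the error to $L\sqrt{\operatorname{tr}Q/\lambda_{\min}}\le L\sqrt{n\kappa}$. We regard this consequence as known and use it as our benchmark.

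Our contributions are as follows. First, we prove lower bounds that apply to every polynomial-time algorithm with an $NP$ oracle, unless the polynomial hierarchy collapses. No such algorithm improves $L\sqrt{\operatorname{tr}Q/\lambda_{\min}}$ by a constant factor. None achieves $\frac12L\sqrt{n\kappa}$ for any fixed $\kappa>1$, or $(\sqrt3-1-\varepsilon)L\sqrt{n\kappa}$ for large $\kappa$.

Next, we show that rounding does not give the right constant in terms of $\kappa$, by proving the guarantee $L\sqrt{n(1+9\kappa/16)}$. Rounding compares the follower's optimum with integer points near the continuous minimizer. We compare it with integer points along a whole segment and average the resulting inequalities. For large $\kappa$, the upper and lower bounds differ by a factor below $1.025$. We do not close this last gap. We do prove that $\sqrt3-1$ is the exact constant for a related quantity, the difference between the leader's pessimistic and optimistic values.

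Finally, we allow a smooth strongly convex follower with totally unimodular constraints. There the best possible error is $(1-o(1))L\sqrt{n\kappa}$ as $\kappa\to\infty$.

## 2 Literature Review

We review work on complexity first, and then work on proximity.

Jeroslow (1985) connected multilevel programs with the polynomial hierarchy. Caprara et al. (2014) proved $\Sigma_2^p$-completeness of bilevel knapsack problems and studied their approximability. Sugishita and Carvalho (2026) treat general bilevel integer linear programs. For the model considered here, Sankaranarayanan and Vatsalya (2024) give a $\Sigma_2^p$-hardness reduction for exact optimization, but no lower bound comparable to their guarantee. Our reduction encodes a circuit with the quadratic penalty of Rosenberg (1975) and adds it to the follower's objective as a small perturbation. Vallentin (2026) also encodes quantified formulas by perturbing a quadratic form, in his work on the covering radius.

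Cook et al. (1986) bounded proximity for integer linear programs in terms of subdeterminants. Granot and Skorin-Kapov (1990) and Hochbaum and Shanthikumar (1990) extended this to separable objectives. Baes et al. (2012) study strongly convex minimization over the integer points of polytopes. For nonseparable quadratics, Sankaranarayanan (2024) gave the bound of order $\phi_n\sqrt\kappa$ on which the earlier guarantee depends. Wang and Xue (2026) recently showed that $\phi_n=(2+o(1))n$, so that bound is of order $n\sqrt\kappa$. We know of no earlier bound in terms of $n$ and $\kappa$ that improves on rounding, and of no earlier hardness of approximation for this model.

## 3 Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_Q^2=w^\top Qw$, and $\mathbf 1$ for the all-ones vector. For real $s$, let $\psi(s)=\min_{j\in\mathbb Z}(s-j)^2$.

**Definition 1 (Integer convex quadratic bilevel program).** The leader chooses $x\in X\subseteq\mathbb Z^{n_x}$. The follower responds with a point of
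$$S(x)=\arg\min_{y\in\mathbb Z^n}\left\{\tfrac12y^\top Qy+(Cx+c)^\top y\right\},$$
where $Q$ is symmetric positive definite. The leader pays $h(x)+d(y)$, where $d:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz. In the *optimistic* version, $F(x)=h(x)+\min_{y\in S(x)}d(y)$. In the *pessimistic* version, the minimum is replaced by a maximum. The optimal value is $f^\star=\inf_{x\in X}F(x)$.

**Definition 2 (Follower relaxed version, FRV).** Let $\hat y(x)=-Q^{-1}(Cx+c)$ be the follower's continuous minimizer. The FRV is the problem of minimizing $\hat F(x)=h(x)+d(\hat y(x))$ over $X$. We assume that this minimum is attained.

**Example 1.** Let $T$ be a positive integer. Suppose that the follower minimizes $(y_1-\frac12)^2+(y_2-Ty_1)^2$ and the leader pays $y_2$. The follower's optimal responses are $(0,0)$ and $(1,T)$. The optimistic value is $0$, the pessimistic value is $T$, and the FRV predicts $T/2$. Distant optimal responses of this kind underlie all our lower bounds.

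Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $Q$. We use the condition number and the mean condition number,
$$\kappa(Q)=\frac{\lambda_1}{\lambda_n},\qquad \bar\kappa(Q)=\frac{\operatorname{tr}Q}{n\lambda_n}\le\kappa(Q).$$
Both are invariant under scaling of $Q$.

## 4 Follower with a convex quadratic objective

### 4.1 Complexity

We begin with the errors that cannot be achieved.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $K>1$. Consider optimistic or pessimistic instances with $X=\{0,1\}^{n_x}$, $h=0$, and a linear function $d$ of norm $L$. Given such an instance and a rational $\gamma$, it is $\Sigma_2^p$-hard to distinguish between*
$$f^\star\le\gamma\qquad\text{and}\qquad f^\star>\gamma+(1-\varepsilon)\,\alpha L\sqrt{nK}$$
*in each of the following cases:*

1. *$\bar\kappa(Q)\le K$ and $\alpha=1$;*
2. *$\kappa(Q)\le K$ and $\alpha=(K+1)/(2K)$;*
3. *$\kappa(Q)\le K$ and $\alpha=\sqrt3-1$, provided $K$ is sufficiently large in terms of $\varepsilon$.*

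*Unless $\Sigma_2^p=P^{NP}$, no polynomial-time algorithm with an $NP$ oracle finds, on all these instances, an $x\in X$ with $F(x)\le f^\star+(1-\varepsilon)\alpha L\sqrt{nK}$.*

We reduce from the following standard problem.

**Proposition 1 (Stockmeyer, 1976; Wrathall, 1976).** *Given a circuit $\varphi(x,v)$ of NAND gates, it is $\Sigma_2^p$-complete to decide whether there is a binary $x$ such that $\varphi(x,v)=0$ for all binary $v$.*

We call such an $x$ a *witness*. The reduction makes many copies of a follower's problem with two distant optima, and lets the circuit decide between them.

**Definition 3 (Tie).** A *tie* on $Y\subseteq\mathbb Z^m$ consists of a rational positive definite matrix $Q_0$, a vector $t\in\mathbb Q^m$, and two distinct minimizers $y^0,y^1$ of $q_0(y)=\|y-t\|_{Q_0}^2$ over $Y$. Its *spread* is $\sigma=\|y^1-y^0\|^2/m$.

We take $Y=\mathbb Z^m$ everywhere except in Section 5. The theorem follows from two lemmata.

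**Lemma 2.** *Fix a tie and a rational $\delta\in(0,1)$. From a circuit $\varphi$, one can construct in polynomial time a number $\gamma$ and an instance with $X=\{0,1\}^{n_x}$, $h=0$ and linear $d$, whose follower optimizes over a set $\mathbb Z^N\times Y^M\subseteq\mathbb Z^n$, such that:*

- *$\kappa(Q)\le(1+\delta)\kappa(Q_0)$ and $\bar\kappa(Q)\le(1+\delta)\bar\kappa(Q_0)$;*
- *in both versions, $F(x)=\gamma$ if $x$ is a witness, and $F(x)\ge\gamma+(1-\delta)L\sqrt{n\sigma}$ otherwise.*

*Proof.* Constants in this proof may depend on the tie and on $\delta$, but not on $\varphi$.

**Encoding the circuit.** Let $z\in\mathbb Z^N$ have one coordinate for each input in $v$ and one for each gate, with $z_N$ the output gate. To a gate with inputs $b_1,b_2$ and output $b_3$, attach the penalty
$$b_1b_2+(1-b_3)(3-2b_1-2b_2).$$
On binary values, this is $0$ if the gate is evaluated correctly and at least $1$ otherwise. Let $P(x,z)$ be twice the sum of the penalties, minus $z_N$.

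Every binary minimizer of $P(x,\cdot)$ evaluates all gates correctly. It has $z_N=0$ if $x$ is a witness, and $z_N=1$ otherwise.

**Defining the instance.** Let $|\varphi|$ be the total number of inputs and gates. Put $M=\lceil|\varphi|/\delta\rceil$ and $n=N+Mm$. Then $N\le|\varphi|\le\delta n$, so $Mm\ge(1-\delta)n$. The follower controls $\xi=(z,y_1,\dots,y_M)\in\mathbb Z^N\times Y^M$. With $a=y^1-y^0$, the leader pays
$$d(\xi)=\sum_{j=1}^Ma^\top y_j,\qquad\text{so that } L=\sqrt M\,\|a\|.$$
Let $\mu=\operatorname{tr}Q_0/m$, and define
$$G_0(\xi)=\mu\|z-\tfrac12\mathbf 1\|^2+\sum_{j=1}^Mq_0(y_j),\qquad W(\xi)=(2z_N-1)\,d(\xi).$$
The follower minimizes
$$G=G_0+\tau P-\tau^2W,\qquad \tau=\rho/n^2,$$
where $\rho\in(0,1)$ is a small rational constant. This polynomial has degree two in $(x,\xi)$. After dropping the terms free of $\xi$ and halving, it has the form in Definition 1.

The quadratic part of $G_0$ has the block diagonal matrix $Q^\circ=\operatorname{diag}(\mu I_N,Q_0,\dots,Q_0)$. Its smallest, largest and mean eigenvalues are those of $Q_0$. The absolute values of the coefficients of $P$ and $W$ sum to $O(n)$, so $Q-Q^\circ$ has operator norm $O(\rho)$. For small $\rho$, the matrix $Q$ is therefore positive definite and satisfies the first assertion.

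**Claim 1.** *For small $\rho$, the follower first minimizes $G_0$, then minimizes $P$, and then maximizes $W$.*

*Proof of Claim 1.* Let $E=G_0-\min G_0$, with the minimum taken over the follower's feasible set. The values of $G_0$ at integer points have a common denominator independent of $\varphi$. Hence there is a constant $g\in(0,1]$ such that every feasible point has $E=0$ or $E\ge g$.

We have $\|\xi\|_\infty^2=O(1+G_0(\xi))$ and $\min G_0=O(n)$. Together with the bound on the coefficients, this gives a constant $A$ such that
$$|P|+|W|\le An^2(1+E)$$
for all binary $x$ and feasible $\xi$. Choose $\rho$ with $A\rho<g/3$. If $E(\xi)\ge g$ and $E(\xi')=0$, then
$$G(\xi)-G(\xi')\ge E(\xi)-A\rho\,(2+E(\xi))>0.$$
So the follower chooses a point with $E=0$. On these points $P$ is an integer, while $\tau^2W$ varies by at most $2A\rho\tau<\tau$. This proves the claim.

**Claim 2.** *The second assertion of the lemma holds.*

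*Proof of Claim 2.* A point minimizes $G_0$ exactly when $z$ is binary and every $y_j$ minimizes $q_0$ over $Y$. Let $a_-$ and $a_+$ be the least and greatest values of $a^\top y$ over the minimizers of $q_0$. Then $a_+-a_-\ge\|a\|^2$. Set $\gamma=Ma_-$.

If $x$ is a witness, Claim 1 gives $z_N=0$, and hence $W=-d$. Every optimal response then has $d(\xi)=Ma_-$. Otherwise $z_N=1$, and every optimal response has $d(\xi)=Ma_+$. The difference is at least
$$M\|a\|^2=L\sqrt{Mm\sigma}\ge(1-\delta)L\sqrt{n\sigma}.\qquad\square$$

**Lemma 3.** *In each case of Theorem 1, there is a tie on some $\mathbb Z^m$ with spread greater than $(1-\varepsilon)^2\alpha^2K$, such that $\bar\kappa(Q_0)<K$ in case 1 and $\kappa(Q_0)<K$ in cases 2 and 3.*

*Proof.* **Cases 1 and 2.** Here $\alpha^2K>1$. Fix $\Gamma_0>1$ with $(1-\varepsilon)^2\alpha^2K<\Gamma_0<\alpha^2K$. For a large perfect square $\ell$, put
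$$T=\left\lfloor\sqrt{(\Gamma_0-1)\ell}\right\rfloor,\qquad\Gamma=1+T^2/\ell.$$
Then $\Gamma\le\Gamma_0$, and $\Gamma\to\Gamma_0$ as $\ell\to\infty$. For a rational $\beta>0$, consider
$$q_0(y,s)=\|y-\tfrac12\mathbf 1\|^2+\beta\left(s-\tfrac T\ell\mathbf 1^\top y\right)^2,\qquad (y,s)\in\mathbb Z^\ell\times\mathbb Z.$$
This has the form in Definition 3 with $t=(\frac12\mathbf 1,\frac T2)$. Both $(0,0)$ and $(\mathbf 1,T)$ attain the minimum $\ell/4$. The spread is $\ell\Gamma/(\ell+1)$, which tends to $\Gamma_0$.

On the plane spanned by $(\mathbf 1,0)$ and $(0,1)$, the matrix $Q_0$ has trace $1+\beta\Gamma$ and determinant $\beta$. On the orthogonal complement it is the identity.

In case 1, take $\beta=\sqrt\ell/\Gamma$. The smallest eigenvalue is at least $\beta/(1+\beta\Gamma)$, and $\operatorname{tr}Q_0=\ell+\sqrt\ell$. Thus
$$\bar\kappa(Q_0)\le\Gamma\,\frac{(1+\sqrt\ell)^2}{\ell+1}\longrightarrow\Gamma_0<K.$$

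In case 2, take $\beta=1/\Gamma$. The extreme eigenvalues are $1\pm\sqrt{1-1/\Gamma}$, so $\kappa_0=\kappa(Q_0)$ satisfies
$$\frac{(\kappa_0+1)^2}{4\kappa_0}=\Gamma<\frac{(K+1)^2}{4K}.$$
The left side increases with $\kappa_0\ge1$, and hence $\kappa_0<K$.

**Case 3.** Let $\theta(s)=\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part of $s$. Then $\psi(s)=\theta(s)-\frac12\theta(2s)$, because both sides are even, have period $1$, and equal $s^2$ on $[0,\frac12]$. For a positive integer $J$ and $R=2^J$, telescoping gives a dyadic identity in the style of Takagi (1903):
$$\sum_{j=0}^{J-1}2^{J-j}\psi(2^js)=R\,\theta(s)-\theta(Rs).\tag{1}$$

Put $\ell=\lceil(1+\sqrt3)R\rceil$, $U=R/\ell$ and $\eta=R(1-U)-J>0$. For a large integer $T$, define vectors $t,u$ of dimension $m=\ell+2R-1$ as follows.

| Number of coordinates | $t_i$ | $u_i$ |
|---|---|---|
| $\ell$ | $1/2$ | $U$ |
| $2^{J-j}$, for each $j=0,\dots,J-1$ | $0$ | $2^j$ |
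| $1$ (the last coordinate) | $0$ | $T$ |

Let $Q_0=I-uu^\top/(\eta+\|u\|^2)$. Then $\kappa(Q_0)=1+\|u\|^2/\eta$, and
$$\|y-t\|_{Q_0}^2=\min_{s\in\mathbb R}\left\{\|y-t-su\|^2+\eta s^2\right\}.$$
Minimizing over $y\in\mathbb Z^m$ first leads to the continuous, coercive function
$$\Phi(s)=\sum_{i=1}^m\psi(t_i+su_i)+\eta s^2.$$
If $s^*$ minimizes $\Phi$, then an integer point $y^1$ nearest to $t+s^*u$ minimizes $q_0$. Since $2t$ is integral, so does $y^0=2t-y^1$.

For $|s|\le1$, the first $\ell$ coordinates contribute $\ell(\frac12-U|s|)^2=\ell/4-R|s|+RUs^2$ to $\Phi(s)$. By (1), the next group contributes $R|s|-Rs^2-\theta(Rs)$. The terms in $|s|$ cancel, leaving
$$\Phi(s)=\ell/4-Js^2-\theta(Rs)+\psi(Ts)\ \ge\ \ell/4-Js^2-1/4.$$
As $\Phi(1)=\ell/4-J$, we must have $(s^*)^2\ge1-1/(4J)$. The last coordinate now gives
$$\|y^1-y^0\|\ge2T\sqrt{1-1/(4J)}-1.$$

Fix $J$, and let $T$ be the largest integer with $\kappa(Q_0)<K$. The quantity $\kappa(Q_0)-T^2/\eta$ depends only on $J$, so $T^2/K\to\eta$ as $K\to\infty$. Hence
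$$\liminf_{K\to\infty}\frac\sigma K\ge\frac{4\eta}m\left(1-\frac1{4J}\right).$$
As $J\to\infty$, we have $\eta/R\to\sqrt3/(1+\sqrt3)$ and $m/R\to\sqrt3(1+\sqrt3)$. The right side therefore tends to $4/(1+\sqrt3)^2=(\sqrt3-1)^2$. It suffices to choose $J$ large in terms of $\varepsilon$, and then $K$ large. $\square$

*Proof of Theorem 1.* Apply Lemma 2 to the tie of Lemma 3. The inequalities in Lemma 3 are strict, so a small enough $\delta$ gives the stated condition numbers and gap. Hardness follows from Proposition 1.

An algorithm with the stated error must return a witness whenever one exists. One more oracle call checks whether its output is a witness. This would place a $\Sigma_2^p$-complete problem in $P^{NP}$. $\square$

### 4.2 Approximation algorithms

We analyze the algorithm of Sankaranarayanan and Vatsalya (2024), without modification.

> **Algorithm 1 (Relaxed Foresight).**
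> 1. Compute an optimal solution $x^\dagger$ of the FRV.
> 2. Compute $y^\dagger\in S(x^\dagger)$, breaking ties according to the version of the problem.
> 3. Return $(x^\dagger,y^\dagger)$, which has value $f^\dagger=F(x^\dagger)$.

**Runtime.** Suppose that the data are rational, $h$ and $d$ are linear, and $X$ consists of the integer points of a polyhedron. Step 1 is then an integer linear program, and Step 2 is a closest vector problem with a linear tie-breaking rule. Both take polynomial time with an $NP$ oracle.

**Approximation guarantee.** We describe proximity through the Voronoi cell of $\mathbb Z^n$.

**Definition 4.** Let $V(Q)=\{w\in\mathbb R^n:\|w\|_Q\le\|w-z\|_Q\text{ for all }z\in\mathbb Z^n\}$. The *proximity* of $Q$ is $\pi(Q)=\max_{w\in V(Q)}\|w\|$.

The set $V(Q)$ is convex and symmetric about the origin. An integer point $y$ belongs to $S(x)$ exactly when $\hat y(x)-y\in V(Q)$. We first record the classical estimate.

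**Proposition 4 (cf. Babai, 1986).** *Every $w\in V(Q)$ satisfies $\|w\|_Q^2\le\frac14\operatorname{tr}Q$. Hence $\pi(Q)\le\frac12\sqrt{n\bar\kappa(Q)}$.*

*Proof.* Round the coordinates of $w$ up or down independently, to obtain a random integer vector $Z$ with mean $w$. Then
$$\lambda_n\|w\|^2\le\|w\|_Q^2\le\mathbb E\|w-Z\|_Q^2=\sum_iQ_{ii}\operatorname{Var}Z_i\le\tfrac14\operatorname{tr}Q.\qquad\square$$

Our main approximation result is the following.

**Theorem 2 (Ex-ante and ex-post guarantees).** *Let*
$$\Pi=\tfrac12\sqrt{n\,\min\left\{\bar\kappa(Q),\ 1+\tfrac9{16}\kappa(Q)\right\}}.$$
*Then $\pi(Q)\le\Pi$. In both the optimistic and the pessimistic version, Algorithm 1 satisfies*
$$f^\dagger\ \le\ f^\star+L\left(\Pi+\|y^\dagger-\hat y(x^\dagger)\|\right)\ \le\ f^\star+2L\Pi.$$
*In particular, $f^\dagger-f^\star\le L\sqrt{n(1+9\kappa(Q)/16)}$.*

We need two lemmata. The first splits a point of $V(Q)$ into a vector in the cube $[-\frac12,\frac12]^n$ and a remainder, and bounds the remainder by a sum over coordinates.

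**Lemma 5.** *Scale $Q$ so that $\lambda_1=1$, and let $B=Q^{-1}-I$. For $w\in V(Q)$, put*
$$p=Qw,\qquad u=w-p=Bp,\qquad\eta=p^\top Bp.$$
*Then, for every real $r$,*
$$r(2-r)\,\eta\le\sum_{i=1}^n\left[\psi(p_i+ru_i)-p_i^2\right].\tag{2}$$
*Moreover, $\|p\|_\infty\le\frac12$ and $\|w\|^2\le n/4+\kappa(Q)\,\eta$.*

*Proof.* Write $\kappa=\kappa(Q)$. We have $0\preceq B\preceq(\kappa-1)I$ and $\|w\|_Q^2=\|p\|^2+\eta$. For $e\in\mathbb R^n$ and $s\in\mathbb R$, set $\zeta=Q(e+su)$. Then
$$
\begin{aligned}
\|e+su\|_Q^2&=2\zeta^\top(e+sBp)-\zeta^\top(I+B)\zeta\\
&=\|e\|^2+s^2\eta-\|\zeta-e\|^2-(\zeta-sp)^\top B(\zeta-sp)\\
&\le\|e\|^2+s^2\eta.
\end{aligned}
$$
Let $z$ be an integer point nearest to $p+ru$. Take $e=p+ru-z$ and $s=1-r$, so that $e+su=w-z$. Since $w\in V(Q)$,
$$\|p\|^2+\eta\le\|w-z\|_Q^2\le\sum_i\psi(p_i+ru_i)+(1-r)^2\eta.$$
This is (2).

At $r=0$, every summand in (2) is nonpositive, so all of them vanish. This means that $|p_i|\le\frac12$. At $r=1$, we obtain $\|p\|^2+\eta\le n/4$. Finally, $\|u\|^2=p^\top B^2p\le(\kappa-1)\eta$, and so
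$$\|w\|^2=\|p\|^2+2\eta+\|u\|^2\le n/4+\kappa\eta.\qquad\square$$

The choice $r=1$ is ordinary rounding and gives only $\eta\le n/4$. The next lemma shows that no summand in (2) can stay close to $1/4$ as $r$ varies.

**Lemma 6.** *For all real $p,k$ with $|p|\le\frac12$,*
$$H(p,k):=2\int_0^1(1-s)\,\psi(p+ks)\,ds-p^2\ \le\ \frac3{32}.$$

*Proof.* Since $H(p,0)=0$ and $H(-p,-k)=H(p,k)$, we may assume that $k>0$.

**The case $k\le1$.** Write $b_+=\max\{b,0\}$. We use the bound
$$\psi(z)\le\min\{z^2,(z-1)^2\}=z^2-2(z-\tfrac12)_+.$$
Let $b=p+k-\frac12$, and note that $b\le k$. Integrating gives
$$H(p,k)\le\frac{2pk}3+\frac{k^2}6-\frac{2b_+^3}{3k^2}=\frac k3-\frac{k^2}2+\frac23\left(kb-\frac{b_+^3}{k^2}\right).$$
Write $k=3v^2$ with $0<v\le1/\sqrt3$. The last bracket is maximized over real $b$ at $b=3v^3$. Hence
$$H(p,k)\le v^2-\tfrac92v^4+4v^5.$$
The derivative of this polynomial is $2v(1-2v)(1+2v-5v^2)$, and the last factor is positive on $[0,1/\sqrt3]$. The maximum is therefore at $v=\frac12$, where the value is $3/32$.

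**The case $k\ge1$.** Let $\Psi$ be the function of period $1$ that equals $z^4/12-z^2/24$ on $[-\frac12,\frac12]$. It is twice continuously differentiable, with $\Psi''=\psi-\frac1{12}$. Taylor's formula with integral remainder gives
$$H(p,k)=\frac1{12}-p^2+\frac{2\left(\Psi(p+k)-\Psi(p)\right)}{k^2}-\frac{2\Psi'(p)}k.$$
We have $\Psi\le0$ everywhere, $-\Psi(p)\le p^2/24$, and $|\Psi'(p)|\le|p|/12$. Therefore
$$H(p,k)\le\frac1{12}+\frac{|p|}6-\frac{11}{12}p^2\le\frac1{11}<\frac3{32}.\qquad\square$$

*Proof of Theorem 2.* Scaling $Q$ does not change $V(Q)$, so we may use the notation of Lemma 5. Put $r=2s$ in (2), multiply by $2(1-s)$, and integrate over $[0,1]$. Since $\int_0^18s(1-s)^2ds=\frac23$, Lemma 6 gives
$$\frac23\eta\le\sum_{i=1}^nH(p_i,2u_i)\le\frac{3n}{32},\qquad\text{that is,}\qquad\eta\le\frac{9n}{64}.\tag{3}$$
Lemma 5 now yields $\|w\|^2\le\frac n4(1+\frac9{16}\kappa(Q))$. Together with Proposition 4, this proves $\pi(Q)\le\Pi$.

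The passage from proximity to the leader's value is that of Sankaranarayanan and Vatsalya (2024). For every $x\in X$,
$$f^\dagger-L\|y^\dagger-\hat y(x^\dagger)\|\le\hat F(x^\dagger)\le\hat F(x)\le F(x)+L\pi(Q).\tag{4}$$
The outer inequalities use the Lipschitz property of $d$. The middle one uses the optimality of $x^\dagger$ for the FRV. Take the infimum over $x$, and note that $\|y^\dagger-\hat y(x^\dagger)\|\le\pi(Q)$. $\square$

**Remark 1.** Assume that $\Sigma_2^p\ne P^{NP}$. By Theorems 1 and 2, the infimum of the constants $\alpha$ for which error $\alpha L\sqrt{nK}$ is achievable in polynomial time with an $NP$ oracle is as follows.

| Instances | Lower bound | Upper bound |
|---|---|---|
| $\bar\kappa(Q)\le K$, any $K>1$ | $1$ | $1$ |
| $\kappa(Q)\le K$, any $K>1$ | $(K+1)/(2K)$ | $\min\{1,\sqrt{9/16+1/K}\}$ |
| $\kappa(Q)\le K$, as $K\to\infty$ | $\sqrt3-1-o(1)$ | $3/4+o(1)$ |

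For a linear objective $d(y)=d^\top y$, the earlier guarantee is $\frac{\phi_n}{2\sqrt2}\sqrt{\lambda_1d^\top Q^{-1}d}$. Our decomposition improves this bound too.

**Theorem 3.** *If $d(y)=d^\top y$, then Algorithm 1 satisfies*
$$f^\dagger-f^\star\le\|d\|_1+\tfrac34\sqrt{n\left(\lambda_1\,d^\top Q^{-1}d-\|d\|^2\right)}.$$

*Proof.* Scale $Q$ so that $\lambda_1=1$, and let $w\in V(Q)$. Lemma 5, the Cauchy–Schwarz inequality for $B$, and (3) give
$$|d^\top w|\le|d^\top p|+|d^\top Bp|\le\tfrac12\|d\|_1+\sqrt{\eta\,d^\top Bd}\le\tfrac12\|d\|_1+\tfrac38\sqrt{n\,d^\top Bd}.$$
This bounds $|F(x)-\hat F(x)|$ for every $x$. As in (4), the error is at most twice this bound. $\square$

**Optimistic and pessimistic values.** A different average of (2) shows that the ties in case 3 of Lemma 3 are asymptotically optimal. So no choice of tie in Lemma 2 can raise the constant $\sqrt3-1$ of Theorem 1.

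**Theorem 4.** *Any two optimal responses $y^0,y^1\in S(x)$ satisfy*
$$\|y^1-y^0\|^2\le n\left(1+(\sqrt3-1)^2\kappa(Q)\right).$$
*Hence the pessimistic value exceeds the optimistic value by at most $L\sqrt{n(1+(\sqrt3-1)^2\kappa(Q))}$. In neither statement can $\sqrt3-1$ be replaced by a smaller positive constant.*

*Proof.* The set $V(Q)$ contains $\hat y(x)-y^0$ and $y^1-\hat y(x)$. By convexity it contains $w=(y^1-y^0)/2$. Apply Lemma 5 to $w$, and note that each $k_i=2w_i$ is an integer.

Let $\omega=2/\sqrt3-1$ and $A=\frac73+\omega=(4+2\sqrt3)/3$. Add the inequalities (2) for $r=\frac13,\frac23,1$, with weights $1,2,\omega$. This gives $A\eta\le\sum_iE(p_i,k_i)$, where
$$E(p,k)=\psi\left(\tfrac{2p}3+\tfrac k6\right)+2\psi\left(\tfrac p3+\tfrac k3\right)+\omega\,\psi\left(\tfrac k2\right)-(3+\omega)p^2.$$

The function $E$ has period $6$ in $k$, and $E(-p,-k)=E(p,k)$. So it suffices to consider $k=0,1,2,3$. Bounding each $\psi$ by $\frac14$ or by the squared distance to a chosen integer, we obtain
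$$
\begin{aligned}
E(p,0)&\le-Ap^2\le0,\\
E(p,1)&\le\left(\tfrac{2p}3+\tfrac16\right)^2+2\left(\tfrac p3+\tfrac13\right)^2+\tfrac\omega4-(3+\omega)p^2\\
&=\tfrac{1+\omega}4+\tfrac{2p}3-Ap^2\le\tfrac{1+\omega}4+\tfrac1{9A}=\tfrac13,\\
E(p,2)&\le\left(\tfrac{2p}3+\tfrac13\right)^2+2\left(\tfrac p3-\tfrac13\right)^2-(3+\omega)p^2=\tfrac13-Ap^2\le\tfrac13,\\
E(p,3)&\le\tfrac{1+\omega}4+\tfrac29p^2-(3+\omega)p^2<\tfrac13.
\end{aligned}
$$
Thus $\eta\le n/(3A)=n(\sqrt3-1)^2/4$, and Lemma 5 gives the first bound. The second follows from the Lipschitz property of $d$.

For sharpness, take the ties in case 3 of Lemma 3, with $\varepsilon$ small and $K$ large. Give the leader a single decision and the cost $d(y)=(y^1-y^0)^\top y$. The two values then differ by at least $L\|y^1-y^0\|$. $\square$

## 5 Extensions to bilevel programs with a linearly constrained follower

We now replace the follower's problem by
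$$\min\{g(x,y):Dy\le b(x),\ y\in\mathbb Z^n\},$$
under the following assumptions.

1. The function $g(x,\cdot)$ is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient. We put $\kappa=\Lambda/\lambda$.
2. The matrix $D$ is totally unimodular, and $b(x)$ is integral.
3. The follower's problem is feasible for every $x\in X$.

Here $\hat y(x)$ is the unique minimizer over the polyhedron $\{y:Dy\le b(x)\}$, and Algorithm 1 is otherwise unchanged. The rounding argument extends routinely to this setting. The improvement to $3/4$ does not extend, and the optimal leading constant becomes $1$.

**Theorem 5.** *Under these assumptions, Algorithm 1 satisfies $f^\dagger\le f^\star+L\sqrt{n\kappa}$ in both versions.*

*Conversely, fix $K>2$ and $\varepsilon\in(0,1)$. It is $\Sigma_2^p$-hard to distinguish $f^\star\le\gamma$ from $f^\star>\gamma+(1-\varepsilon)L\sqrt{n(K-2)}$, even when $g$ is quadratic, $\kappa\le K$ and $b(x)=0$.*

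*Proof.* **Upper bound.** Fix $x$ and suppress it from the notation. The polytope
$$\{y:Dy\le b,\ \lfloor\hat y\rfloor\le y\le\lceil\hat y\rceil\}$$
contains $\hat y$. It has a totally unimodular constraint matrix and an integral right-hand side, so its vertices are integral (Hoffman and Kruskal, 1956). Hence $\hat y$ is the mean of a random feasible integer point $Z$ of this polytope, and $\mathbb E\|Z-\hat y\|^2\le n/4$. For any optimal integer response $y$,
$$g(\hat y)+\tfrac\lambda2\|y-\hat y\|^2\le g(y)\le\mathbb E\,g(Z)\le g(\hat y)+\tfrac{\Lambda n}8.$$
The first inequality uses strong convexity and the optimality condition $\nabla g(\hat y)^\top(y-\hat y)\ge0$. The last uses smoothness and $\mathbb EZ=\hat y$. Thus $\|y-\hat y\|\le\frac12\sqrt{n\kappa}$, and the argument in (4) applies.

**Lower bound.** Let $\ell=\lceil K\rceil-2\ge1$, and define
$$Y=\{(y,s)\in\mathbb Z^\ell\times\mathbb Z:s=\mathbf 1^\top y\},\qquad a=(\mathbf 1,\ell),\qquad t=\frac a2,\qquad Q_0=I-\frac{aa^\top}{(\ell+1)^2}.$$
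Since $\|a\|^2=\ell(\ell+1)$, the matrix $Q_0$ is positive definite and $\kappa(Q_0)=\ell+1<K$.

For $(y,s)\in Y$, we have $a^\top((y,s)-t)=(\ell+1)(s-\ell/2)$. Therefore
$$\|(y,s)-t\|_{Q_0}^2=\|y-\tfrac12\mathbf 1\|^2.$$
The points $0$ and $a$ thus form a tie on $Y$, with spread $\ell\ge K-2$.

Apply Lemma 2 with a small $\delta<\varepsilon$. The follower's constraints are equations on disjoint sets of variables, with coefficients $\pm1$ and right-hand side $0$. Written as pairs of inequalities, they have a totally unimodular matrix. $\square$
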